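# HOW MANY DIRECTIONS DOES EFFICIENT ESTIMATION NEED IN TOMOGRAPHY?

Claude

*Autonomous unpublished manuscript*

A density on $\mathbb R^N$ with exponentially decreasing Fourier transform can be estimated at a point, with the exact minimax constant, from $n$ observations of its Radon transform taken in $n$ different directions. We ask how many directions are really needed. Up to logarithmic factors, the answer is $n^{(N-1)/N}$ if the directions are fixed, $n^{1/2}$ if they may be drawn at random, and $n^{(N-1)/(2N-1)}$ if they may depend on earlier observations. In the first two cases we give a necessary and sufficient condition. Linear estimators gain at most a logarithmic factor from random directions.

*AMS subject classifications.* 44A12, 62G05, 62L05.
*Key words and phrases.* Radon transform, minimax estimation, design, discrepancy.

**1. Introduction.** In emission tomography one observes random hyperplanes through unobserved points, and one wants to recover the density $f$ of these points. Optimal rates were found by Johnstone and Silverman (1990) and Korostelev and Tsybakov (1993). Building on Golubev and Levit (1996), Cavalier (2000) obtained the exact pointwise minimax constant for densities with exponentially decreasing Fourier transform. Later work treats quantum tomography [Butucea, Guţă and Artiles (2007)], adaptation on Sobolev classes [Brenner Miguel and Steck (2023)] and directions that avoid a cap [Cholaquidis (2026)].

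In Cavalier's model every observation has its own direction. An instrument with a collimator is instead placed in $m$ positions and records many observations in each. We look for the smallest $m$ with which the exact constant can still be attained.

For an object of bounded support, the classical sampling rule asks for about $T^{N-1}$ directions at bandwidth $T$ [see Natterer (1986)], and here $T$ is of order $\log n$. But Cavalier's class does not restrict the support. Distant mass is controlled only by the fact that $f$ is a probability density. The answer turns out to be a power of $n$, with an exponent that depends on how the directions are chosen:

| Directions | Exponent | $N=2$ | $N=3$ |
|---|---|---|---|
| fixed | $(N-1)/N$ | $1/2$ | $2/3$ |
| random | $1/2$ | $1/2$ | $1/2$ |
| sequential | $(N-1)/(2N-1)$ | $1/3$ | $2/5$ |

We know of no earlier result on this question. The closest are those of Johnstone and Silverman (1991), on the effect of binning on rates of convergence, and of Khalfin and Klebanov (1994), on the distance between densities with finitely many common marginals. Burger et al. (2020) propose Bayesian algorithms for choosing projections sequentially.

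Several ideas below are borrowed. Control variates and fooling functions in randomized integration go back to Bakhvalov (1959). Novak (1992) showed that monotone functions of one variable are integrated with error $m^{-1}$ by nonadaptive methods and $m^{-3/2}$ by adaptive random ones. Our planar exponents are the analogues of these. We use the discrepancy theorem of Matoušek (1995); discrepancy was applied to averages of ridge functions in Matoušek (1996). We also use the prediction rule of Haussler, Littlestone and Warmuth (1994), with margins as in Bartlett and Long (1998) and Alon et al. (2021).

Section 2 describes the designs and states the upper bounds (Theorems 1–3) and the lower bounds (Theorems 4 and 5). Section 3 contains the proofs.

**2. Problem statement and results.** Let $N\ge2$. Denote by $\rho_N$ the area of the unit sphere $S^{N-1}$, with $\rho_1=2$, and by $\sigma$ the uniform probability on it. If $X$ has density $f$, the Radon transform $Rf(s,\cdot)$ is the density of the scalar product $(s,X)$. By the projection theorem its Fourier transform is $t\mapsto\hat f(ts)$, where $\hat f(\omega)=\int f(y)e^{i(y,\omega)}dy$.

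After a translation, the value to be estimated is $f(0)$. Recall that
$$R^\#Rf(0)=\int_{S^{N-1}}Rf(s,0)\,ds=\rho_{N-1}\int\frac{f(y)}{|y|}\,dy. \tag{1}$$

Write $\ell=\log n$. Fix $\gamma,L>0$ and a sequence $\alpha_n\to0$ with $\alpha_n\ell^{1/3}\to\infty$. Let $\mathscr A_n$ be the class $\mathscr A^N_\gamma(L,\alpha_n)$ of Cavalier (2000). It consists of the continuous, strictly positive densities such that
$$\|f\|_\gamma^2=(2\pi)^{-N}\int|\hat f(\omega)|^2e^{2\gamma|\omega|}d\omega\le L,\qquad R^\#Rf(0)\ge\alpha_n .$$
These densities are uniformly bounded. The efficient variance found in Theorem 1 of that paper is
$$\psi_n^2(f)=\frac{(2\pi)^{-2N}\pi\rho_N}{2N-1}\Big(\frac{\ell}{2\gamma}\Big)^{2N-1}\frac{R^\#Rf(0)}{n}.$$

Let $X_1,\dots,X_n$ be i.i.d. with density $f$, and let $\xi$ be an independent auxiliary random variable. We observe $\xi$ and $U_i=(S_i,X_i)$, where the unit vectors $S_1,\dots,S_n$ take at most $m$ distinct values. The design is called

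- *fixed* if the $S_i$ are nonrandom;
- *random* if they are functions of $\xi$;
- *sequential* if $S_i$ is a function of $\xi,U_1,\dots,U_{i-1}$.

Let $r_n^F(m)$, $r_n^R(m)$ and $r_n^S(m)$ be the values of
$$\inf\ \sup_{f\in\mathscr A_n}\mathrm E_f\Big[\Big(\frac{\bar f_n-f(0)}{\psi_n(f)}\Big)^2\Big],$$
where the infimum is over all estimators $\bar f_n$ and all designs of the corresponding type. Cavalier's experiment is a random design with $m=n$, and its normalized minimax risk tends to 1. Put
$$\nu_n=n\log n/\alpha_n .$$
In the theorems, $m=m_n$ satisfies $n^{a_0}\le m\le n$ for some $a_0>0$.

Our estimators use a smoothed band-limited filter. Take $\eta>0$ with $(1+\eta)^N\le2$. Let $\chi$ be smooth and nonincreasing, equal to 1 on $[0,1]$ and to 0 on $[1+\eta,\infty)$. Define
$$k(u)=\int_0^\infty r^{N-1}\chi(r)\cos(ur)\,dr,\qquad T=\frac{(1+\eta)\ell}{2\gamma},\qquad G(z)=\mathrm E_fk(T(z,X)).$$
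Observations in the direction $z/|z|$ estimate $G(z)$ without bias, and $f(0)$ is close to a multiple of an average of $G$. The problem is thus one of numerical integration from noisy values.

THEOREM 1. *For every $\eta>0$ there is a constant $C$ such that, for large $n$,*
$$r_n^F(m)\le1+\eta+C\nu_nm^{-N/(N-1)}.$$

THEOREM 2. *For every $\eta>0$ there is a constant $C$ such that, for large $n$,*
$$r_n^R(m)\le1+\eta+C\nu_nm^{-2}.$$
*The distinct directions may be taken independent and uniform.*

THEOREM 3. *If $m\ge n^{(N-1)/(2N-1)}(\log n)^{4N+5}$, then $\limsup r_n^S(m)\le1$. A single round of adaptation is enough.*

We now turn to lower bounds.

THEOREM 4. *There is $c>0$ such that, for every $\eta>0$ and large $n$,*
$$\begin{aligned}r_n^F(m)&\ge1-\eta+c\,\nu_nm^{-N/(N-1)},\\ r_n^R(m)&\ge1-\eta+c\,\nu_nm^{-2},\\ r_n^S(m)&\ge1-\eta+c\,(n/\alpha_n)\,m^{-(2N-1)/(N-1)}.\end{aligned}$$

Since the risks are nonincreasing in $m$, the four theorems give the following answer.

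COROLLARY. *For any sequence $m_n\le n$:*

(i) *$r_n^F(m_n)\to1$ if and only if $m_n/\nu_n^{(N-1)/N}\to\infty$.*

(ii) *$r_n^R(m_n)\to1$ if and only if $m_n/\nu_n^{1/2}\to\infty$.*

(iii) *$r_n^S(m_n)\to1$ under the condition of Theorem 3, while $r_n^S(m_n)\to\infty$ if $m_n=O(n^{(N-1)/(2N-1)})$.*

REMARK 1. For $N\ge3$, uniformly random directions do polynomially better than the best fixed set, and the number needed does not grow with the dimension. A fixed set leaves many angular gaps, and a density can exploit all of them at once. Against a random set, the worst density bets on a single gap.

The estimator of Theorem 1 is linear, like Cavalier's. That of Theorem 2 is not, and for $N\ge3$ it cannot be.

THEOREM 5. *Consider a random design and an estimator $\sum_iH_i(U_i)$, where the $H_i$ are bounded functions that may depend on $\xi$. For large $n$, its maximal normalized risk over $\mathscr A_n$ is at least $c\,n(\log n)^{1-2N}m^{-N/(N-1)}$.*

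REMARK 2. The gain in Theorem 3 comes from positivity. An oscillation visible in only a few directions must be carried by a thin layer of positive mass, and this layer can be located from other directions.

REMARK 3. A logarithmic gap remains in (iii). The estimators of Theorems 2 and 3 are not designed for fast computation. The hardest densities are spread over regions whose diameter is a power of $n$, and we do not study the effect of additional tail conditions.

**3. Proofs.** The constants $c,C$ may depend on $N,\gamma,L,a_0$ and, in the upper bounds, on $\eta$. All estimates are uniform in $f\in\mathscr A_n$. We have $|k|\le1$, and integration by parts gives
$$|k(u)|+|k'(u)|\le C(1+|u|)^{-2}. \tag{2}$$
One integration by parts also gives $|k(u)|\le C_N(1+|u|)^{-1}$, with $C_N$ independent of $\eta$.

Let $P$ be a convex body whose radial function $\varrho$ satisfies $1\le\varrho\le1+\eta$. Let $\mu$ be the image, under $s\mapsto\varrho(s)s$, of the probability proportional to $\varrho(s)^Nds$. Put
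$$A=(2\pi)^{-N}T^N\int\varrho^Nds,\qquad V(z)=\mathrm E_fk^2(T(z,X)).$$

LEMMA 1. *There are numbers $b_\eta$, tending to 1 as $\eta\to0$, such that*
$$\Big(A\int G\,d\mu-f(0)\Big)^2=o(\psi_n^2),\qquad \frac{A^2}{n}\int V\,d\mu\le(b_\eta+o(1))\psi_n^2,\qquad A^2\le C\nu_n\psi_n^2 .$$

PROOF. The last bound is immediate. In polar coordinates,
$$A\int G\,d\mu=(2\pi)^{-N}\int\chi\Big(\frac{|\omega|}{T\varrho(\omega/|\omega|)}\Big)\operatorname{Re}\hat f(\omega)\,d\omega .$$
By the Cauchy–Schwarz inequality on $\{|\omega|>T\}$, the squared bias is at most $CT^{N-1}e^{-2\gamma T}=CT^{N-1}n^{-1-\eta}$.

Let $\bar k(u)=\sup_{1\le a\le1+\eta}k^2(au)$. By dominated convergence and Parseval's equality, $\int\bar k\to\pi/(2N-1)$ as $\eta\to0$. Moreover,
$$\begin{aligned}\int_{S^{N-1}}\bar k(T(s,y))\,ds&=\rho_{N-1}\int_{-1}^1\bar k(T|y|t)(1-t^2)^{(N-3)/2}dt\\&\le\frac{\rho_{N-1}\int\bar k}{T|y|}+\frac{C}{(T|y|)^{3/2}} .\end{aligned}$$
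The last term is needed only for $N=2$. There we use $(1-t^2)^{-1/2}\le1+t^2(1-t^2)^{-1/2}$ and $t^2\bar k(\lambda t)\le C\min(1,\lambda^{-2})$.

Integrate against $f$, which is bounded, and use (1) and $T^{-1/2}=o(\alpha_n)$. This gives the second bound, with $b_\eta=(1+\eta)^{4N-1}(2N-1)\pi^{-1}\int\bar k$. □

LEMMA 2 [Matoušek (1995)]. *For any $r$ points $z_i\in\mathbb R^d$ there are signs $\varepsilon_i=\pm1$ such that $|\sum_{z_i\in H}\varepsilon_i|\le C_dr^{1/2-1/(2d)}$ for every half-space $H$.*

The case $d=1$ is trivial, and repeated points can be cancelled in pairs. Since
$$k(T(z,y))=\int k'(u)\,\mathbf 1\{T(z,y)>u\}\,du, \tag{3}$$
a bound valid for all half-spaces passes to $G$, up to a constant. The same holds for $V$.

PROOF OF THEOREM 1. Take for $P$ a polytope. Applying Lemma 2 on each facet with $d=N-1$, we obtain signs with half-space discrepancy at most $Cr^{1-N/(2N-2)}$ for any $r$ points of $\partial P$. If $r$ is even, we may make the signs sum to zero at the cost of doubling this bound. Keeping the positive half then changes the empirical measure of each half-space by at most $Cr^{-N/(2N-2)}$.

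Let $q=\lfloor\min(m,n/\ell)\rfloor$. By the Vapnik–Chervonenkis theorem, for large $J$ there are $2^Jq$ points of $\partial P$ whose empirical measure is within $1/q$ of $\mu$ on all half-spaces. Halve this set $J$ times and sum the errors. By (3), the remaining points $z_1,\dots,z_q$ satisfy
$$\Big|\frac1q\sum_jG(z_j)-\int G\,d\mu\Big|+\Big|\frac1q\sum_jV(z_j)-\int V\,d\mu\Big|\le Cq^{-N/(2N-2)} .$$

Take $\lfloor n/q\rfloor$ observations in each direction $z_j/|z_j|$, and let $Y_j$ be the mean of $k(T|z_j|U_i)$ over them. Put $\bar f_n=Aq^{-1}\sum_jY_j$. By Lemma 1, its variance is at most $(b_\eta+o(1))\psi_n^2$, and its squared bias is at most $(o(1)+C\nu_nq^{-N/(N-1)})\psi_n^2$. Since $\nu_n(n/\ell)^{-N/(N-1)}\to0$ and $\eta$ is arbitrary, the theorem follows. □

PROOF OF THEOREM 2. From now on $P$ is the unit ball, so that $\mu=\sigma$. We write $\bar Y(s)$ for the mean of $k(TU_i)$ over a block of observations taken in direction $s$.

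LEMMA 3. *Suppose that a bounded function $h$, computed from $o(n)$ observations in at most $m/2$ directions, satisfies $\mathrm E\int(h-G)^2d\sigma\le v$. Let $q\le m/2$ and $q=o(n)$. With $q$ further independent uniform directions, one obtains normalized risk at most $b_\eta+o(1)+C\nu_nv/q$.*

PROOF. Give each new direction $Z_j$ the same number $n'\sim n/q$ of observations, and put
$$\bar f_n=A\Big(\int h\,d\sigma+\frac1q\sum_{j=1}^q\big(\bar Y(Z_j)-h(Z_j)\big)\Big).$$
Given $h$, this has mean $A\int G\,d\sigma$ and variance at most $A^2q^{-1}\big(\int V\,d\sigma/n'+\int(h-G)^2d\sigma\big)$. Apply Lemma 1. □

To construct $h$, let $\mathcal G$ be a class of Borel functions from $S^{N-1}$ to $[-1,1]$. Points $s_1,\dots,s_r$ are *$\lambda$-shattered* if there are levels $h_i$ with the following property: for every sign vector $\varepsilon$, some $g\in\mathcal G$ satisfies $\varepsilon_i(g(s_i)-h_i)>\lambda$ for all $i$. Let $D(\lambda)$ be the largest such $r$. Comparing $\varepsilon$ with $-\varepsilon$ shows that shattered points satisfy
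$$r\lambda\le\min_\varepsilon\sup_{g\in\mathcal G}\Big|\sum_i\varepsilon_ig(s_i)\Big| . \tag{4}$$
The classes used below have countable subclasses that are dense for uniform convergence, so the next construction is measurable.

LEMMA 4. *Let $g\in\mathcal G$, let $\mu'$ be a nonatomic probability, and put $\lambda_l=(3/4)^l$. For $0\le l<J$, suppose we have independent samples, the $l$th consisting of $q_l$ i.i.d. pairs $(Z,Y)$ with $Z\sim\mu'$ and $\mathrm P(|Y-g(Z)|\ge\lambda_l/8)\le p$. Then there is an estimator $h$, with $|h|\le1$, such that*
$$\mathrm E\int(h-g)^2d\mu'\le\lambda_J^2+4\sum_{l<J}\lambda_l^2\Big(\frac{D(\lambda_l/8)}{q_l+1}+(q_l+1)p\Big).$$

PROOF. We use the following theorem [Haussler, Littlestone and Warmuth (1994); see also Haussler (1995)]. Let $E\subset\{-1,1\}^r$ have VC dimension at most $D$, and join two elements when they differ in exactly one coordinate. Then the edges can be oriented so that every out-degree is at most $D$.

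Set $h_0=0$, $h_{l+1}=h_l+\lambda_l\hat\varepsilon_l/4$ and $h=h_J$, where the sign $\hat\varepsilon_l(s)$ is defined as follows. From the $l$th sample, retain the points with $|Y-h_l(Z)|>\lambda_l/4$ and label them by the sign of $Y-h_l(Z)$. On these points together with $s$, let $E$ be the set of sign vectors of $g'-h_l$, where $g'$ ranges over the members of $\mathcal G$ with $|g'-h_l|>\lambda_l/8$ at all of them. Its VC dimension is at most $D(\lambda_l/8)$.

Orient $E$ by a rule that does not depend on which of the points is $s$. If one element of $E$ agrees with the labels, read $\hat\varepsilon_l(s)$ from it. If two agree, read it from the head of their edge. If none agrees, put $\hat\varepsilon_l(s)=1$.

Say that step $l$ *fails* at $s$ if $|g(s)-h_l(s)|>\lambda_l/2$ and $\hat\varepsilon_l(s)$ is not the sign of $g(s)-h_l(s)$. Condition on $h_l$ and add one independent pair to the sample. Suppose that all $q_l+1$ errors $|Y-g(Z)|$ are smaller than $\lambda_l/8$. Then the labels of all retained points form a vertex of the corresponding graph. If the rule built from the other $q_l$ pairs fails at $Z_i$, then $Z_i$ is retained and the edge in coordinate $i$ leaves this vertex. This happens for at most $D(\lambda_l/8)$ indices $i$. By exchangeability, step $l$ fails at an independent point of law $\mu'$ with probability at most $D(\lambda_l/8)/(q_l+1)+(q_l+1)p$.

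If no step before $l$ fails at $s$, induction gives $|g(s)-h_l(s)|\le\lambda_l$. Also $|h_J-h_l|\le\lambda_l$. The final error is therefore at most $2\lambda_l$ when the first failure is at step $l$, and at most $\lambda_J$ when there is none. □

Take for $\mathcal G$ the set of the functions $G$ associated with all densities, and put $\kappa=1/(N+1)$. Lemma 2 with $d=N$, together with (3) and (4), gives $D(\lambda)\le C\lambda^{-2+2\kappa}$.

Let $q=\lfloor c\min(m,\sqrt n\,\ell)\rfloor$ with $c$ small, and let $J$ be the first index with $\lambda_J\le q^{-1/2}$. For step $l$, draw $q_l=\lfloor q\lambda_l^\kappa\rfloor$ uniform directions and take $\lceil256\lambda_l^{-2}\ell\rceil$ observations in each. By Hoeffding's inequality, $Y=\bar Y(Z)$ satisfies the assumption of Lemma 4 with $p=2n^{-2}$. Hence
$$\mathrm E\int(h-G)^2d\sigma\le\frac Cq\Big(1+\sum_l\lambda_l^\kappa\Big)\le\frac Cq .$$
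This uses $O(q)$ directions, which is at most $m/2$ for small $c$, and $O(q^{2-\kappa/2}\ell)=o(n)$ observations. No direction depends on the data. Lemma 3 gives normalized risk at most $b_\eta+o(1)+C\nu_nq^{-2}$. Since $\nu_n/(n\ell^2)\to0$, the proof is complete. □

PROOF OF THEOREM 3. Put
$$\delta=n^{-1/(2N-1)}\ell^4,\qquad q=\lceil\delta^{1-N}\rceil,\qquad\tau=1/\ell .$$
We shall often use that $a^\tau\asymp1$ when $n^{-C}\le a\le n^C$.

A *$\delta$-partition* is a partition of the sphere into cells of diameter at most $\delta$ and $\sigma$-measure at least $c\delta^{N-1}$. The Voronoi cells of a maximal $\delta/2$-separated set are an example. Fix one such partition.

With $\Theta=X/|X|$, define
$$W(s)=\delta+\mathrm E_f\Big[|X|^{-\tau}\frac{\delta}{\delta+|(s,\Theta)|}\Big].$$
This measures the mass lying close to the hyperplane orthogonal to $s$. Since $f$ is bounded, $\mathrm E_f|X|^{-2\tau}\le C$. It follows that
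$$\delta\le W\le C,\qquad\int W\,d\sigma\le C\delta\ell,\qquad W(s)\le2W(s')\ \text{ if }|s-s'|\le\delta .$$

LEMMA 5. *From $O(\ell^{3N-2}q)$ random directions and $o(n)$ observations, one can construct $\hat W$ such that, with probability at least $1-1/n$, $W\le\hat W\le CW$ on the whole sphere.*

PROOF. Let $\Lambda(\omega)=\mathrm E_f|(\omega,X)|^{-\tau}$. Fix a unit vector $z$. Let $\mathcal N_j$ be the centered Gaussian law with covariance $zz^\top+v_j^2I$, where $v_j=2^j\delta$, and define
$$\mathcal L_z\Lambda=\ell\sum_{j\ge0:\,v_j\le1}2^{-j}\int\Lambda\,d(\mathcal N_j-\mathcal N_{j+1}).$$
We have
$$\int\Lambda\,d\mathcal N_j=b\,\mathrm E_f\big[|X|^{-\tau}((z,\Theta)^2+v_j^2)^{-\tau/2}\big],$$
where $b\asymp1$ is the absolute moment of order $-\tau$ of the standard normal law. For $|t|\le1$,
$$\ell\big[(t^2+v_j^2)^{-\tau/2}-(t^2+4v_j^2)^{-\tau/2}\big]\asymp\frac{v_j^2}{t^2+v_j^2},\qquad\sum_j\frac{2^{-j}v_j^2}{t^2+v_j^2}\asymp\frac{\delta}{\delta+|t|}.$$
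Therefore $\delta+\mathcal L_z\Lambda\asymp W(z)$.

Take a $\delta'$-partition with $\delta'=\delta\ell^{-3}$. In each cell draw a uniform direction $Z$ and take $\lceil\delta'^{-2}\rceil$ observations. Let $\tilde\Lambda$ be equal on that cell to the mean of the $|U_i|^{-\tau}$. Extend it to be homogeneous of degree $-\tau$, like $\Lambda$.

The density of $Z$ with respect to $\sigma$ is at most $n$. So for every unit vector $e$, Jensen's inequality gives
$$\mathrm E|(Z,e)|^{-2\tau}\le\big(\mathrm E|(Z,e)|^{-1/2}\big)^{4\tau}\le C.$$
Hence $\mathrm E|\tilde\Lambda(Z)-\Lambda(Z)|\le C\delta'$. For $s$ in the same cell and $t=(s,e)$, we also have
$$\mathrm E\big||(Z,e)|^{-\tau}-|t|^{-\tau}\big|\le C\delta'|t|^{\tau-1}.$$
For $|t|\ge2\delta'$ this follows from the mean value theorem. For $|t|<2\delta'$ the left side is at most $C|t|^{-\tau}$, which suffices. Thus, for almost every $\omega$,
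$$\mathrm E|\tilde\Lambda(\omega)-\Lambda(\omega)|\le C\delta'\Big(|\omega|^{-\tau}+|\omega|^{1-2\tau}\,\mathrm E_f\big[|X|^{-\tau}|(\omega,\Theta)|^{\tau-1}\big]\Big).$$

Under $\mathcal N_j$, the mean of $|\omega|^{-\tau}$ is bounded. In suitable coordinates, $(\omega,e)=((z,e)^2+v_j^2)^{1/2}\zeta_1$ and $|\omega|\le3|\zeta|$, with $\zeta$ standard Gaussian. Consequently
$$\int|\omega|^{1-2\tau}|(\omega,e)|^{\tau-1}d\mathcal N_j\le\frac{C\ell}{\delta+|(z,e)|}.$$
Combining these bounds,
$$\mathrm E|\mathcal L_z\tilde\Lambda-\mathcal L_z\Lambda|\le C\ell^2(\delta'/\delta)W(z)=CW(z)/\ell .$$
By Markov's inequality, $\delta+\mathcal L_z\tilde\Lambda\asymp W(z)$ with probability at least $3/4$.

Repeat the experiment $\lceil C\ell\rceil$ times and take the median, at one point $z$ in each cell of the $\delta$-partition. Multiply by a constant, round to the finite set $\{2^j\delta\}\cap[\delta,C]$, and extend as a constant on the cell. Hoeffding's inequality and a union bound show that this $\hat W$ has the required property. The number of directions is $O(\ell\delta'^{1-N})$. The number of observations is $O(\ell\delta'^{-N-1})=O(n\ell^{8-5N})=o(n)$. □

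We work on the event of Lemma 5. Draw a uniform representative in each cell of the $\delta$-partition, and write $\bar s$ for the representative of the cell containing $s$. Put $\Delta_y(s)=k(T(s,y))-k(T(\bar s,y))$. Then
$$|\Delta_y(s)|\le\frac{C\delta}{\delta+|(s,y/|y|)|}. \tag{5}$$
This is trivial when $|(s,y)|\le2\delta|y|$. Otherwise it follows from $|k'(u)|\le C/|u|$.

Let $\Pi$ be the set of measures $\pi$ on $\mathbb R^N\setminus\{0\}$, of mass at most 1, such that
$$\int\frac{\delta}{\delta+|(s,y/|y|)|}\,\pi(dy)\le e^6\hat W(s)\quad\text{for all }s.$$
Let $\mathcal G$ consist of the functions
$$g_\pi(s)=c_0\hat W(s)^{-1/2}\int\Delta_y(s)\,\pi(dy),\qquad\pi\in\Pi .$$
By (5), they are bounded by 1 for a small constant $c_0\le1$. We claim that
$$D(\lambda)\le C\ell\lambda^{-2}\qquad\text{for }\lambda\ge1/n. \tag{6}$$

Given $s_1,\dots,s_r$, let $x_y\in\mathbb R^r$ have coordinates $\Delta_y(s_i)\hat W(s_i)^{-1/2}$. By (5), $\int|x_y|^2\pi(dy)\le Cr$ for $\pi\in\Pi$. Replace $k$ by a step function with $O(rn)$ jumps that is uniformly within $1/(rn)$ of it. This changes $x_y$ by at most 1 in $\ell_1$ norm. The modified vector is constant on the faces of an arrangement of $O(r^2n)$ hyperplanes, so it takes at most $(Cr^2n)^N$ values. By Hoeffding's inequality and a union bound, there are signs $\varepsilon$ such that
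$$|(\varepsilon,x_y)|\le C\sqrt{\log(rn)}\,(|x_y|+1)\quad\text{for all }y.$$
Integrating against $\pi$ and using (4), we find $r\lambda\le C\sqrt{r\log(rn)}$ for shattered points. This proves (6).

The restriction $\pi_0$ of $f(y)\,dy$ to $\{|y|\le n^6\}$ belongs to $\Pi$. Let $G_0(s)=\int k(T(s,y))\pi_0(dy)$. By (2), $\int|G-G_0|\,d\sigma\le Cn^{-6}$.

Let $\mu'$ be the probability proportional to $\hat W\,d\sigma$, and let $J$ be the first index with $\lambda_J\le q^{-1/2}$. Draw $J$ samples of $q$ directions from $\mu'$. These are the only directions that depend on the data.

Put $\varsigma=\sqrt{\delta/q}/16$. In each of these directions, and in each representative, take $\lceil16\varsigma^{-2}\ell\rceil$ observations. Each such direction $Z$ has density at most $n$ with respect to $\sigma$. So the inequalities of Hoeffding and Markov give
$$\mathrm P(|\bar Y(Z)-G_0(Z)|\ge\varsigma)\le3n^{-2}.$$
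With probability at least $1-1/n$, all representatives are therefore measured with error less than $\varsigma$. Condition on the representatives and their measurements, on this event. Lemma 4 applies to $g_{\pi_0}$ with $q_l=q$, $p=3n^{-2}$ and
$$Y=c_0\hat W(Z)^{-1/2}\big(\bar Y(Z)-\bar Y(\bar Z)\big).$$
By (6), it yields $h^\circ$ with $\mathrm E\int(h^\circ-g_{\pi_0})^2d\mu'\le C\ell^2/q$.

Define $h(s)=\bar Y(\bar s)+c_0^{-1}\hat W(s)^{1/2}h^\circ(s)$. This is bounded by a constant, also on the exceptional events. Since $\int\hat W\,d\sigma\le C\delta\ell$ off those events,
$$\mathrm E\int(h-G)^2d\sigma\le C\big(\varsigma^2+\delta\ell\cdot\ell^2/q+1/n\big)\le C\ell^3\delta^N .$$

The second stage takes $O(\ell^2\delta^{1-2N})=o(n)$ observations. The two stages together use $O(n^{(N-1)/(2N-1)})$ directions. Apply Lemma 3 with $\lfloor n^{(N-1)/(2N-1)}\ell^{4N+5}/2\rfloor$ further directions. The normalized risk is at most $b_\eta+o(1)+C/(\alpha_n\ell)$, and $\eta$ is arbitrary. □

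PROOF OF THEOREM 4. We add two perturbations to a base density. One produces the efficient variance. The other cannot be seen in the chosen directions.

*Invisible functions.* Now let $\delta=cm^{-1/(N-1)}$, with $c$ small. There are unit vectors $e_1,\dots,e_{2m}$ such that the double cones $\Gamma_j$ of half-aperture $\delta$ around them meet only at 0. Call $j$ *missed* if no $S_i$ lies in $\Gamma_j$. At least $m$ indices are always missed.

Take an even Schwartz function $\phi_1$ on $\mathbb R$ and a radial Schwartz function $\phi_2$ on $\mathbb R^{N-1}$, both equal to 1 at the origin. Choose them with nonnegative Fourier transforms, supported in $\{1/4\le|t|\le1/2\}$ and $\{|\omega|\le1/4\}$ respectively. Identifying $e_j^\perp$ with $\mathbb R^{N-1}$, put
$$g_j(y)=\phi_1((y,e_j))\,\phi_2\big(\delta(y-(y,e_j)e_j)\big).$$
Then $|g_j|\le g_j(0)=1$ and $\int g_j=0$. The transform $\hat g_j$ is nonnegative and supported in the part of $\Gamma_j$ inside the unit ball. Hence $Rg_j(s,\cdot)=0$ for $s\notin\Gamma_j$.

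Let $w(y)=(1+\delta^2|y|^2)^N$. Multiplication by a polynomial does not enlarge the spectrum, so the functions $wg_j$ are orthogonal. Moreover,
$$\int(wg_j)^2\le Cm,\qquad\sum_{z\in\mathbb Z^N}|g_j(z)|\le Cm,\qquad\sum_{z\in\mathbb Z^N}w(z)^{-2}\le C\delta^{-N}. \tag{7}$$

Let $\phi$ be a real Schwartz function with $\hat\phi=1$ on the unit ball and $\hat\phi=0$ outside the ball of radius 2. Every Schwartz function $g$ with spectrum in the unit ball satisfies the sampling identities
$$g=\sum_{z\in\mathbb Z^N}g(z)\phi(\cdot-z),\qquad\sum_{z\in\mathbb Z^N}g(z)^2=\int g^2. \tag{8}$$

For each type of design we choose functions $u_j$ and put $g=\sum_j\varepsilon_ju_j$, with independent uniform signs. We also choose an envelope $(a_z)_{z\in\mathbb Z^N}$, a number $B\ge\sum_z a_z$, and a lower bound $H$ for the expected sum of $u_j(0)^2$ over those $u_j$ whose cones are all missed.

- *Fixed design.* There is one function $u_1$, the sum of $m$ missed $g_j$. Take $a_z=|u_1(z)|\le m$ and $H=m^2$. By (7), (8) and the Cauchy–Schwarz inequality with weight $w$, we may take $B=Cm\delta^{-N/2}$.

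- *Random design.* There is one function $u_1$, equal to some $g_j$ that is missed with probability at least $1/2$. Take $a_z=|u_1(z)|\le1$, $H=1/2$ and $B=Cm$.

- *Sequential design.* Take $u_j=g_j$ for all $j\le2m$, so that $H=m$. Put $a_z^2=C\log(n(2+|z|))\sum_jg_j(z)^2$. Then $a_z\le C\sqrt{m\ell}$. As in the first case, we may take $B=Cm\delta^{-N/2}\sqrt\ell$.

In the three cases, $H/B^2$ is of order
$$m^{-N/(N-1)},\qquad m^{-2},\qquad \ell^{-1}m^{-(2N-1)/(N-1)}. \tag{9}$$
Call $\varepsilon$ *good* if $|g(z)|\le a_z$ for all $z$. In the first two cases this always holds. In the third it fails with probability at most $n^{-2}$, by Hoeffding's inequality and a union bound. Increasing each $a_z$ by at most 1, we may assume that $\sum_za_z=B$. In all cases $\max_za_z\le CBm^{-1/2}$.

*A positive majorant.* Let $\Psi=C(1+|\cdot|)^{-N-1}*\phi^2$, with $C$ so large that $\Psi\ge|\phi|$. Put $F=\sum_za_z\Psi(\cdot-z)$. The spectrum of $F$ lies in the ball of radius 4, $\int F\asymp B$, and $F\le CBm^{-1/2}$. By (8), $F\ge|u_j|$ for every $j$, and $F\ge|g|$ for good $\varepsilon$.

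Let $T_1=(\log m)/(32\gamma)$. For any function $u$, write $u^*(y)=T_1^Nu(T_1y)/\int F$. For good $\varepsilon$, the function $F^*+g^*$ is a density bounded by $CT_1^Nm^{-1/2}$. Hence
$$\|F^*+g^*\|_\gamma^2\le Ce^{8\gamma T_1}T_1^Nm^{-1/2}\to0 .$$
By (1), also $R^\#R(F^*+g^*)(0)\le C\|F^*\|_\infty^{1/N}=o(\alpha_n)$.

*The family.* Following Cavalier (2000), let $f_0$ be the Cauchy density with $\hat f_0(\omega)=e^{-\beta|\omega|}$, where $\beta$ is so large that $\|f_0\|_\gamma^2\le L$. Then $f_0\asymp(1+|\cdot|)^{-N-1}$ and $Rf_0(s,u)=\beta/(\pi(u^2+\beta^2))$. Put $\theta=2\pi\beta\alpha_n/\rho_N$, so that $\theta R^\#Rf_0(0)=2\alpha_n$.

Take $\eta\in(0,1)$ and a nonzero smooth function $v$ with compact support in $(0,1)$. Define $\varphi$ by $\hat\varphi(\omega)=v(|\omega|/T_2)$, where $T_2=(1-\eta)\ell/(2\gamma)$. For $|t|\le t_n=n^{-1/2+\eta/4}$, we have $\|t\varphi\|_\gamma\to0$ and $\sup_y|t\varphi(y)|/(\theta f_0(y))\to0$, uniformly in $t$. Set
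$$f_{t,\varepsilon}=\theta f_0+t\varphi+(1-\theta)(F^*+g^*).$$
For good $\varepsilon$ and large $n$, this belongs to $\mathscr A_n$, and $R^\#Rf_{t,\varepsilon}(0)=(2+o(1))\alpha_n$. Let $\bar\psi_n^2$ be the value of $\psi_n^2$ when $R^\#Rf(0)=2\alpha_n$.

At most one $u_j$ is visible in any direction. So for every $\varepsilon$, good or not, $Rf_{t,\varepsilon}(s,\cdot)$ is a probability density bounded below by $(1-o(1))\theta Rf_0(s,\cdot)$. We may therefore define the experiment for all $\varepsilon$ by drawing $U_i$ from $Rf_{t,\varepsilon}(S_i,\cdot)$. The values $f_{t,\varepsilon}(0)$ are bounded, and estimators may be truncated at a constant. Thus the signs that are not good contribute only $O(n^{-2})$ to the Bayes risk below.

*The Bayes risk.* Give $t$ an independent prior on $[-t_n,t_n]$, vanishing at the endpoints and with Fisher information $Ct_n^{-2}$. Let $\mathcal D$ denote the data. The likelihood $\prod_iRf_{t,\varepsilon}(S_i,U_i)$ does not involve the signs of the missed $u_j$. Given $\mathcal D$, these signs are therefore uniform and independent of each other and of all remaining parameters. It follows that
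$$\mathrm E\operatorname{Var}(f_{t,\varepsilon}(0)\mid\mathcal D)\ge\mathrm E\operatorname{Var}(t\varphi(0)\mid\mathcal D,\varepsilon)+cT_1^{2N}H/B^2. \tag{10}$$
The last term is at least $c\nu_n(H/B^2)\bar\psi_n^2$.

For the first term, note that $\int(R\varphi)^2du=\pi^{-1}T_2\int v^2$ and $\int u^2(R\varphi)^2du=O(1/T_2)$. The Fisher information about $t$ in one observation, in any direction, is thus at most
$$I=(1+o(1))\frac{\rho_NT_2}{2\pi\alpha_n}\int v^2 .$$
For a sequential design the score is a sum of bounded martingale differences, so the total information is at most $nI$. Also $\varphi(0)=(2\pi)^{-N}\rho_NT_2^N\int r^{N-1}v(r)\,dr$. By the van Trees inequality [Gill and Levit (1995)], the first term in (10) is at least
$$\frac{\varphi(0)^2}{nI+Ct_n^{-2}}=(1+o(1))(1-\eta)^{2N-1}(2N-1)\frac{(\int r^{N-1}v\,dr)^2}{\int v^2}\,\bar\psi_n^2 .$$
The factor multiplying $\bar\psi_n^2$ is arbitrarily close to 1 when $\eta$ is small and $v$ is close to $r^{N-1}$ in $L_2(0,1)$. Together with (9), this proves the three bounds. □

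PROOF OF THEOREM 5. We keep the preceding notation. Given $\xi$, the bias is the linear functional
$$b(f)=\sum_i\int H_i(u)Rf(S_i,u)\,du-f(0).$$
For large $n$, all the densities $f_y=(f_0+f_0(\cdot-y))/2$ belong to $\mathscr A_n$.

Let $g$ be the sum of $m$ missed $g_j$. Then $\int g=0$, and $R(g*f_0)(S_i,\cdot)=0$ for all $i$. Since $\hat g\ge0$ is supported in the unit ball,
$$-\int g(y)b(f_y)\,dy=\tfrac12(g*f_0)(0)\ge\tfrac12e^{-\beta}m .$$
By (7) and orthogonality, $\int(wg)^2\le Cm^2$. The Cauchy–Schwarz inequality then gives $\int b(f_y)^2w(y)^{-2}dy\ge c$, for every value of $\xi$. Taking expectations and using $\int w^{-2}\le C\delta^{-N}$, we obtain
$$\sup_y\mathrm E\,b(f_y)^2\ge c\,m^{-N/(N-1)} .$$
Finally, $\psi_n^2\le C\ell^{2N-1}/n$ on $\mathscr A_n$. □
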